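# Fixed-Penalty LADMP without the KL Property: A Generic Two-Constraint Threshold for Piecewise Smooth Separable Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for nonconvex alternating direction methods usually require a Kurdyka-Łojasiewicz (KL) inequality. We ask when the constraint matrix can take its place in the Linearized Alternating Direction Method with Penalization (LADMP). The penalty is fixed, the objective is a sum of $n$ univariate piecewise $C^\infty$ functions, and there are $m$ linear constraints with no zero column. For $m=2$, we prove that every bounded sequence converges if no two columns are parallel. When the columns have at least five directions, this condition is also necessary for convergence on all such problems. For $m\ge3$ and $n\ge m+8$, almost every matrix admits a smooth coercive KL objective and a right-hand side for which an open set of initial points gives bounded divergent sequences. For any fixed matrix, penalty and objective in our class, the right-hand sides that allow bounded divergence form a null set.

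## 1 Introduction

Sparse representation, denoising and resource allocation lead to programs in which each variable has its own cost and the variables interact only through linear equations:

$$\min_x\ \Psi(x)=\sum_{i=1}^n f_i(x_i),\quad\text{s.t. } Ax=c, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has columns $a_i$. The $f_i$ may be nonconvex and nonsmooth.

LADMP (Wang et al. 2016) introduces an auxiliary variable, penalizes the resulting extra constraint, and runs a linearized alternating direction method for each value of the penalty. Theorem 2 of that paper states that bounded inner sequences converge. Its hypothesis is that $\Psi$ is a KL function, but its proof applies the KL inequality to a function that also contains the coupling terms. This step is valid for semi-algebraic data. Beyond that class it raises a question about the coupling itself: *for which matrices $A$ does the inner sequence converge whatever the $f_i$ are?*

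The standard convergence theory puts its assumptions on the function (Attouch, Bolte, and Svaiter 2013; Li and Pong 2015), as do recent analyses of Lagrangian and penalty methods (Liu et al. 2026; Xu, Li, and Pong 2026). Smoothness alone is insufficient even for gradient flows, as examples built from flat functions show (Absil, Mahony, and Andrews 2005). Tao (2026) gives counterexamples for splitting methods with variable smoothing.

The closest positive results concern separable gradient flows with *one* conservation law. Pego (1992) proved their convergence in finite dimension, and Park and Pego (2023) gave a new proof. We take from them the idea of selecting a regular multiplier by Sard's theorem. With one constraint, this leaves a Hessian kernel of dimension at most one, as in (Hale and Raugel 1992). With two constraints the kernel can be two-dimensional, which is where smooth counterexamples normally appear.

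In this paper we show that a second constraint is nevertheless harmless in general position, while a third generically is not. For fixed penalty, piecewise smooth $f_i$ and nonzero columns, we prove the following.

1. If $m=1$, or if $m=2$ and no two columns are parallel, every bounded sequence converges (Theorem 6). The proof also extends Pego's theorem, for $C^\infty$ data, to two such conservation laws.
2. For any $A$, every bounded sequence converges for almost every $c$ (Theorem 8).
3. Bounded divergence occurs, for suitable smooth coercive KL data, for every matrix with $m=2$, a parallel pair and at least five column directions. It also occurs for almost every matrix with $m\ge3$ and $n\ge m+8$ (Theorem 10).

The key to the first result is that the local dual function is a sum of ridge functions on the plane. Such a sum is a function of one variable near some point of every continuum of its critical points.

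## 2 Preliminaries

### 2.1 LADMP with Fixed Penalization

Split $x$ into blocks $x_{(1)},\dots,x_{(B)}$ of any sizes, and split $A$ accordingly. Put $\tilde A_{(b)}=[A_{(b)};0]$ for $b<B$, $\tilde A_{(B)}=[0;A_{(B)}]$, $\tilde c=[c;0]$ and $S=[I,I]$. Then $S\tilde A=A$, $S\tilde c=c$ and $\|S\|^2=2$.

After a sign change in the second half of the auxiliary variable $z$, the augmented Lagrangian of LADMP is

$$L(w)=\Psi(x)+\tfrac\mu2\|Sz\|^2+\langle p,d\rangle+\tfrac\beta2\|d\|^2,\qquad d=\tilde Ax+z-\tilde c,$$

where $w=(x,z,p)$. One iteration $w\mapsto w^+$ is

$$\begin{aligned}
x_{(b)}^+&\in\arg\min_y\ \Psi_{(b)}(y)+\langle p+\beta d_b,\tilde A_{(b)}y\rangle+\tfrac{\eta_b}2\|y-x_{(b)}\|^2,\\
z^+&=\arg\min_{z'}\ L(x^+,z',p)+\tfrac\eta2\|z'-z\|^2,\\
p^+&=p+\beta d^+.
\end{aligned}\tag{2}$$

Here $\Psi_{(b)}$ collects the terms of block $b$, and $d_b$ is $d$ with the blocks before $b$ already updated. The iterates are denoted by $w^l$.

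### 2.2 Notations and Assumptions

1. Smooth means $C^\infty$. No column of $A$ is zero. Each $f_i$ is proper, lower semi-continuous, bounded below and *piecewise smooth*. This means that finitely many breakpoints divide $\mathbb R$ into open intervals, on each of which $f_i$ is $+\infty$ or the restriction of a smooth function on $\mathbb R$. Examples are $\ell_0$, $\ell_1$ and box constraints, plus any smooth function bounded below.
2. As in (Wang et al. 2016), the positive parameters satisfy $\eta_b>\beta\|A_{(b)}\|^2$ and $\beta\eta>4(\eta+2\mu)^2+4\eta^2$. In particular $\beta>32\mu$.
3. We write $\Delta w^l=w^l-w^{l-1}$ and $\rho_l=\|\Delta w^l\|$. For $q\in\mathbb R^m$, the symbol $q_i$ always means $\langle a_i,q\rangle$. We set
$$F(x)=\Psi(x)+\tfrac\mu2\|Ax-c\|^2,\qquad q(x)=\mu(Ax-c),$$
$$\mathcal L(x,q)=\Psi(x)+\langle q,Ax-c\rangle-\tfrac1{2\mu}\|q\|^2.$$
Thus $F=\mathcal L+\frac\mu2\|\nabla_q\mathcal L\|^2$. The constant $C$ may change from line to line.
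4. A *continuum* is a compact connected set with more than one point. Each of its points lies in arbitrarily small subcontinua. A set is *thin* if countably many compact totally disconnected sets cover it. By Baire's theorem and the preceding fact, a thin set contains no continuum.

## 3 Convergence without the KL Property

The analysis has two parts. We first show that the sequence converges once its multiplier does. We then show that the multiplier cannot wander when there are two constraints in general position.

### 3.1 From the Multiplier to the Iterates

**Lemma 1** *There are numbers $E_l$, a constant $\gamma_0>0$ and a linear map $N$ such that, for $l\ge1$:*

1. *$E_{l+1}\le E_l-\gamma_0\rho_{l+1}^2$.*
2. *$0\le E_l-F(x^l)\le C\rho_l^2$.*
3. *$\partial_iF(x^l)=-(N\Delta w^l)_i$ whenever $x_i^l$ is not a breakpoint.*
4. *$\langle v,N(v,-\tilde Av,0)\rangle>0$ for $v\ne0$.*

**Proof** The last two updates in (2) give

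$$p^l=-\mu S^\top Sz^l-\eta\Delta z^l,\qquad \Delta p^l=\beta d^l. \tag{3}$$

Hence $\|\Delta p^{l+1}\|^2\le2(2\mu+\eta)^2\|\Delta z^{l+1}\|^2+2\eta^2\|\Delta z^l\|^2$. One iteration changes $L$ by at most

$$-\sum_b\tfrac{\eta_b-\beta\|A_{(b)}\|^2}2\|\Delta x_{(b)}\|^2-\tfrac\eta2\|\Delta z\|^2+\tfrac1\beta\|\Delta p\|^2.$$

Assertion 1 follows with $E_l=L(w^l)+(1+\varepsilon)\frac{2\eta^2}\beta\|\Delta z^l\|^2$ and small $\varepsilon>0$.

Since $Ax-c=Sd-Sz$, equation (3) gives

$$L(w^l)-F(x^l)=\tfrac\beta2\|d^l\|^2-\tfrac\mu2\|Sd^l\|^2-\eta\langle\Delta z^l,d^l\rangle.$$

This lies between $-\frac{\eta^2}\beta\|\Delta z^l\|^2$ and $C\rho_l^2$, which proves assertion 2.

Substituting (3) into the optimality condition of the $x$-update gives assertion 3, with

$$(Nw)_{(b)}=\eta_bx_{(b)}-\beta\tilde A_{(b)}^\top\sum_{b'\ge b}\tilde A_{(b')}x_{(b')}-(\beta+\eta)\tilde A_{(b)}^\top z-\tfrac\mu\beta A_{(b)}^\top Sp.$$

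The form in assertion 4 equals $\sum_b(\eta_b\|v_{(b)}\|^2-\frac\beta2\|A_{(b)}v_{(b)}\|^2)+(\frac\beta2+\eta)\|\tilde Av\|^2$, which is positive. ∎

For the rest of this section the sequence is bounded. Then $\rho_l\to0$, so the cluster set $\Omega$ of $\{x^l\}$ is compact and connected. By (3),

$$z^l-(\tilde c-\tilde Ax^l)\to0,\qquad p^l-S^\top q(x^l)\to0. \tag{4}$$

If $\Omega=\{\bar x\}$, then $w^l$ converges. Passing to the limit in the minimizing inequalities of (2) gives $0\in\partial\Psi(\bar x)+A^\top q(\bar x)$. The limit is therefore a KKT point of the penalized problem.

**Lemma 2** *If $q(x)$ is constant on $\Omega$, then $\Omega$ is a point.*

**Proof** Let $\bar q$ be the constant. Let $O_i$ be the interior of the $i$th projection of $\Omega$, with the breakpoints removed. Lemma 1 gives $f_i'=-\bar q_i$ on $O_i$.

Call a *track* any Hausdorff limit of sets $\{x^l:l_j\le l\le l_j'\}$, with $l_j\to\infty$, that has more than one point. Tracks are continua in $\Omega$, and one exists if $\Omega$ is not a point.

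Each point $\bar x$ of a track lies in arbitrarily small subtracks. To see this, start from iterates tending to $\bar x$ and move forward or backward in $[l_j,l_j']$ until the distance from $\bar x$ first exceeds a small radius. Then take a Hausdorff convergent subsequence.

Choose a track whose set $J$ of nonconstant coordinates is minimal. Its subtracks have the same $J$. For $i\in J$, the set $O_i$ is open and omits only finitely many values of $x_i$. Shrinking once for each $i\in J$, we obtain a track on which $x_i\in O_i$ for all $i\in J$.

Take distinct points $x,x'$ on it and put $v=x-x'$. Then $Av=0$ and $v$ is supported in $J$. For large $j$ and $l_j\le l\le l_j'$,

$$\sum_{i\in J}v_i\,\partial_iF(x^l)=\langle Av,q(x^l)-\bar q\rangle=0.$$

So $\langle v,Nw^l\rangle$ is constant on $[l_j,l_j']$. Evaluating it at iterates tending to $x$ and $x'$, and using (4), gives $\langle v,N(v,-\tilde Av,0)\rangle=0$. This contradicts Lemma 1. ∎

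### 3.2 Reduction to One Variable

Call a critical point of a smooth function $\Phi$ *simple* if there are a neighborhood $U$, a smooth function $\chi$ on a compact interval $J$, and a map $y:U\to J$ with

$$|\Phi-\chi\circ y|\le C\|\nabla\Phi\|^2,\qquad|\chi'\circ y|\le C\|\nabla\Phi\|\quad\text{on }U.$$

The non-simple critical points form a closed set. We use two rules.

- If locally $\Phi=\chi\circ y$ with $y$ smooth and $\nabla y\ne0$, the point is simple.
- Suppose $\Phi=\Phi(u,v)$ and $\nabla_{vv}^2\Phi$ is invertible. *Eliminate* $v$ by solving $\nabla_v\Phi(u,v(u))=0$ and setting $G(u)=\Phi(u,v(u))$. Then
$$\|v-v(u)\|+\|\nabla G(u)\|\le C\|\nabla\Phi\|,\qquad|\Phi-G(u)|\le C\|\nabla\Phi\|^2. \tag{5}$$
So a simple point of $G$ gives a simple point of $\Phi$.

No KL inequality is required of $\chi$. The next lemma replaces it by a count of near-critical values, in the spirit of (Yomdin 1983).

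**Lemma 3** *Let $\chi$ be smooth on a compact interval $J$. Suppose that for each $l$ in a set $\Lambda$ there is $y_l\in J$ with $|E_l-\chi(y_l)|\le C_0\rho_l^2$ and $|\chi'(y_l)|\le C_0\rho_l$. Then $\sum_{l\in\Lambda}\rho_l<\infty$.*

**Proof** For dyadic $\epsilon$, let $\Lambda_\epsilon=\{l\in\Lambda:\epsilon/2<\rho_l\le\epsilon\}$. The corresponding $E_l$ decrease with gaps at least $\gamma_0\epsilon^2/4$. Keep every $M$th index, where $M$ is a large constant independent of $\epsilon$. The remaining values $\chi(y_l)$ are then $\epsilon^2$-separated.

Order the remaining $y_l$ along $J$, and put $J_\epsilon=\{|\chi'|\le2C_0\epsilon\}$. Each gap between neighbors contributes at least $\epsilon^2/C$ to $\int_{J_\epsilon}|\chi'|$. If the gap lies in $J_\epsilon$, this follows from the separation. Otherwise $|\chi'|$ climbs from $C_0\epsilon$ to $2C_0\epsilon$ inside the gap, which takes length at least $\epsilon/C$. Therefore

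$$\sum_{l\in\Lambda_\epsilon}\rho_l\le C\epsilon+\frac C\epsilon\int_{J_\epsilon}|\chi'|.$$

Sum over dyadic $\epsilon\le2\sup_l\rho_l$. For each $y$, the terms $|\chi'(y)|/\epsilon$ with $y\in J_\epsilon$ add up to at most $4C_0$, so the total is finite. ∎

**Lemma 4** *Let $D(q)=\sum_{i=1}^r\phi_i(q_i)+Q(q)$ on an open subset of $\mathbb R^2$. Assume that the $\phi_i$ are smooth, the $a_i$ are pairwise nonparallel, and $Q$ is a polynomial of degree at most two. Then every continuum $K$ of critical points of $D$ contains a simple point.*

**Proof** Suppose first that some derivative of $D$ of positive order is nonzero somewhere on $K$. Let $k\ge2$ be the least such order, attained at $\bar q$. A derivative of order $k-1$ vanishes on $K$ and has nonzero gradient at $\bar q$. Near $\bar q$, the set $K$ thus lies on a smooth curve $\{\varrho=0\}$ with $\nabla\varrho\ne0$, and contains an arc of it.

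Take an interior point $q'$ of this arc close to $\bar q$. Taylor's formula gives $D=D(q')+\varrho^kU$ near $q'$, with $U$ smooth and $U(q')\ne0$. Hence $D=D(q')\pm(\varrho|U|^{1/k})^k$, and $q'$ is simple.

Now suppose that all derivatives of positive order vanish on $K$. Choose nonzero $e_j\perp a_j$. The operator $\partial_{a_i}^3\prod_{j\ne i}\partial_{e_j}$ annihilates every term of $D$ except the $i$th, a classical device for ridge functions (Diaconis and Shahshahani 1984). It follows that $\phi_i^{(r+2)}=0$ on $K_i=\{q_i:q\in K\}$. So $\phi_i$ is a polynomial on $K_i$ whenever this interval has interior.

If $K$ contains a segment orthogonal to some column, say $a_1$, let $q'$ be its midpoint. Near $q'$ we have $D=\phi_1(q_1)+P(q)$ with $P$ a polynomial. The polynomial $\partial_{e_1}P=\partial_{e_1}D$ vanishes to infinite order at $q'$, so it is zero. Thus $D$ depends locally on $q_1$ alone, and $q'$ is simple.

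Otherwise, each line on which some $q_i$ equals an endpoint of $K_i$ meets $K$ in a thin set. Take $q'\in K$ off these lines. Near $q'$ the function $D$ is a polynomial, hence constant, and $q'$ is simple. ∎

**Lemma 5** *Let the $f_i$ be smooth. Suppose that $m=1$, or that $m=2$ and no two columns are parallel. Then the multipliers $q$ of the non-simple critical points of $\mathcal L$ form a thin set.*

**Proof** At a critical point, $q_i=-f_i'(x_i)$. By Sard's theorem, $V_i=\{-f_i'(y):f_i''(y)=0\}$ is a countable union of compact null sets. Where $f_i''(x_i)\ne0$, eliminating $x_i$ replaces $f_i(x_i)+q_ix_i$ by a smooth function $\phi_i(q_i)$.

Let $m=1$. Outside the thin set where some $q_i\in V_i$, we can eliminate all of $x$. A function of one variable remains.

Let $m=2$, and consider how many of the $f_i''(x_i)$ vanish.

- *At least two vanish.* Then $(q_i,q_j)\in V_i\times V_j$ for some $i\ne j$. Since $q_i,q_j$ are coordinates on the plane, these multipliers form a thin set.
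- *Exactly one vanishes,* say the first. Eliminating the other variables leaves $f_1(x_1)+x_1q_1+D(q)$. Take $q_1$ as one coordinate of $q$. The Hessian in $(x_1,q_1)$ has determinant $-1$. Eliminating this pair leaves one variable, so the point is simple.
- *None vanishes.* Such $x$ are covered by countably many compact boxes on which all $f_i''$ are nonzero. On a slightly larger open box, elimination gives a function $D$ as in Lemma 4. The multipliers of non-simple points in the compact box form a compact set of non-simple critical points of $D$. By Lemma 4, this set is totally disconnected. ∎

### 3.3 Main Convergence Theorem

**Theorem 6** *Under the assumptions of Section 2.2, suppose that $m=1$, or that $m=2$ and no two columns of $A$ are parallel. Then, for every $c$, every bounded sequence generated by (2) converges to a KKT point of the penalized problem.*

**Proof** The domain of $\Psi$ is a finite union of *cells*, each a product of breakpoints and open intervals. For a cell $\mathcal C$, freeze the coordinates at breakpoints and use the smooth extensions of the other $f_i$. This gives a smooth function $\mathcal L_{\mathcal C}$ of the same form as $\mathcal L$, with a subset of the columns and a shifted $c$. For $x^l\in\mathcal C$, Lemma 1 yields

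$$\|\nabla\mathcal L_{\mathcal C}(x^l,q(x^l))\|\le C\rho_l,\qquad|E_l-\mathcal L_{\mathcal C}(x^l,q(x^l))|\le C\rho_l^2. \tag{6}$$

Suppose $\Omega$ is not a point, and let $\bar x\in\Omega$. If iterates in $\mathcal C$ accumulate at $\bar x$, then $(\bar x,q(\bar x))$ is critical for $\mathcal L_{\mathcal C}$.

Suppose it were simple for all such cells. By (6) and Lemma 3, some ball $U$ around $\bar x$ would satisfy $\sum_{x^l\in U}\rho_l<\infty$. This is impossible, because the sequence crosses a fixed annulus inside $U$ infinitely often with steps tending to zero.

Hence each point of $q(\Omega)$ is the multiplier of a non-simple critical point of some $\mathcal L_{\mathcal C}$. By Lemma 5, the compact connected set $q(\Omega)$ is thin, so it is a point. Lemma 2 gives a contradiction. ∎

**Remark 7** *Let the $f_i$ be smooth, let $A$ have full row rank and be as in Theorem 6, and let $P$ be the orthogonal projector onto $\ker A$. Then every bounded solution of $\dot x=-P\nabla\Psi(x)$ converges.*

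To prove this, put $c=Ax(0)$ and drop the term $\|q\|^2/2\mu$ from $\mathcal L$, which does not affect Lemma 5. Use

$$x^l=x(l),\quad E_l=\Psi(x^l),\quad\rho_l^2=\int_{l-1}^l\|\dot x\|^2,\quad q(x)=-(AA^\top)^{-1}A\nabla\Psi(x).$$

Then $E_{l+1}=E_l-\rho_{l+1}^2$, the length on $[l-1,l]$ is at most $\rho_l$, and Gronwall's inequality gives (6). In Lemma 2 the conserved quantity becomes $\langle v,x\rangle$. The rest is unchanged.

### 3.4 Extension to More Constraints

**Theorem 8** *Fix $A$, $\mu$ and the $f_i$ as in Section 2.2, with $m$ arbitrary. For almost every $c$, every bounded sequence generated by (2) converges.*

**Proof** We show, for smooth $f_i$ and almost every $c$, that the multipliers of the critical points of $\mathcal L$ have one-dimensional Hausdorff measure zero. Applied to each cell, this makes $q(\Omega)$ a point, and Lemma 2 finishes the proof.

By countable exhaustion, we may fix the set $I$ of indices with $f_i''(x_i)=0$ and a bound on $q$. We may also fix compact intervals containing the $x_i$, with $f_i''\ne0$ on the $i$th interval for $i\notin I$.

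For $i\in I$, cut the interval into pieces of length $r$ and fix an integer $M$. On a piece with at least $M$ zeros of $f_i''$, Rolle's theorem gives $|f_i''|\le Cr^M$. Every other piece contributes fewer than $M$ critical values of $f_i'$. So the possible values of $q_i$ are covered by $O(\epsilon^{-1/M})$ intervals of length $\epsilon$.

Let $P$ be the orthogonal projector onto $\{a_i:i\in I\}^\perp$, and let $k$ be its rank. Taking $M=2m$, the possible multipliers lie in a set independent of $c$ that is covered by $O(\epsilon^{-k-1/2})$ balls of radius $\epsilon$. The equation $\nabla_q\mathcal L=0$ gives

$$Pc=g(q):=P\Big(\sum_{i\notin I}a_i\,(f_i')^{-1}(-q_i)-q/\mu\Big),$$

and $g$ is Lipschitz on that set.

Let $n_\epsilon(c')$ count the balls meeting $g^{-1}(c')$. Each ball has an image of $k$-dimensional measure $O(\epsilon^k)$, so $\int n_\epsilon\,dc'\le C\epsilon^{-1/2}$. For $k=0$ we use counting measure. Thus $\sum_\epsilon\epsilon\,n_\epsilon(c')<\infty$ for almost every $c'$, where the sum runs over dyadic $\epsilon\le1$. For these $c'$ the fiber has length zero. ∎

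## 4 Divergence Results

We first give a criterion for divergence and then realize it with separable functions. In the model, a fast variable descends past infinitely many barriers. To pass them, a slow variable must move alternately in opposite directions.

### 4.1 A Criterion for Divergence

Choose smooth functions $\alpha,h$ on $\mathbb R$ with $\alpha(\theta+10)=e^{-10}\alpha(\theta)$ and $h(\theta+10)=-e^{-10/3}h(\theta)$. On $[-8,2]$ we require:

- $h$ is supported in $(-6,2)$, and $h^3=\theta+6$ on $[-5,1.01]$;
- $\alpha'=\theta$ on $[-5,1]$, and $-5\le\alpha'\le2$ on $[1,1.01]$;
- $\alpha'<-4|(h^3)'|$ on $[-8,-5]\cup[1.01,2]$.

To obtain them, choose $h$, then $\alpha'$, and set $\alpha(\theta)=-\int_\theta^\infty\alpha'$. The function

$$\Gamma(\theta,\xi)=\alpha(\theta)-\xi h(\theta)^3$$

satisfies $\Gamma(\theta+10,-\xi)=e^{-10}\Gamma(\theta,\xi)$. From now on $\theta=t^{-1/2}$ for $t>0$.

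**Lemma 9** *Let the $f_i$ be smooth with $f_i''\ge-2\mu\|a_i\|^2$. Suppose there are smooth local coordinates $(t,\xi,v)$ on $\mathbb R^n$ around a segment $\{t=0,\ |\xi|\le5,\ v=0\}$ on which $\nabla_vF=0$ and $\nabla_{vv}^2F\succ0$. Let $G(t,\xi)$ be the local minimum of $F$ over $v$. Assume that, as $t\downarrow0$ and uniformly for $|\xi|\le5$,*

$$G-\Gamma\ \text{ and its first derivatives in }(\theta,\xi)\text{ are }o(e^{-\theta}). \tag{7}$$

*Then (2) generates bounded divergent sequences from a nonempty open set of initial points.*

**Proof** The subproblems in (2) are uniformly strongly convex. The iteration is therefore a Lipschitz map, and $\rho_{l+1}\le C\rho_l$.

For a large integer $k$, put $\epsilon=e^{-10k}$, $\vartheta=\theta-10k$ and $\zeta=(-1)^k\xi$. *Window $k$* is the set $(\vartheta,\zeta)\in W=[-8,3]\times[-4,4]$. On a neighborhood of $W$, we have $G/\epsilon=\Gamma(\vartheta,\zeta)+o(1)$ in $C^1$ and $\|\nabla_{t,\xi}G\|\le Ck^3\epsilon$. Here $o(1)$ refers to $k\to\infty$. An iterate in the chart *enters* window $k$ if

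$$|\vartheta+7|\le\tfrac12,\qquad-3\le\zeta\le\tfrac52,\qquad\rho_l\le\epsilon^{4/5}. \tag{8}$$

We show that a later iterate then enters window $k+1$.

*Step 1: the steps stay small.* Put $e_l=E_l-G(t_l,\xi_l)$. By Lemma 1 and (5), we have $0\le e_l\le C\rho_l^2$ and $\|\nabla G\|\le C\rho_l$. Moreover $v_l$ is within $C\rho_l$ of the minimizer.

Suppose the current point is in the window and $\rho_l=O(\epsilon^{4/5})$. The next point is then in the chart, and $(\vartheta,\zeta)$ moves by $O(k^3\epsilon^{4/5})$. Sufficient descent gives $\gamma_0\rho_{l+1}^2\le e_l-e_{l+1}+Ck^3\epsilon\rho_{l+1}$, so

$$e_{l+1}+\tfrac{\gamma_0}2\rho_{l+1}^2\le e_l+Ck^6\epsilon^2.$$

Since $e_{l+1}\le C\rho_{l+1}^2$, this recursion contracts with a fixed factor $\nu<1$. By induction, $j$ steps after entry and up to the first exit from $W$,

$$e_l+\rho_l^2\le C(\nu^j\epsilon^{8/5}+k^6\epsilon^2). \tag{9}$$

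*Step 2: three consequences.* Fix $\delta\le0.1$ so small that every point of $W$ with $|\partial_\vartheta\Gamma|<\delta$ has $-5<\vartheta<1.01$. Call these points *slow*.

(a) Between any two times in the window, $\Gamma(\vartheta,\zeta)$ increases by at most $o(1)$. This follows from (9) and the monotonicity of $E_l$.

(b) Along a run with no slow point except possibly its ends, $\zeta$ changes by $o(1)$. Indeed, at a point that is not slow, $\rho_l\ge|\partial_tG|/C\ge k^3\epsilon/C$. Since $\sum\rho_l^2\le C\epsilon$ in the window, these steps have total length $O(k^{-3})$.

(c) The sequence leaves $W$. Indeed, $|\partial_\zeta\Gamma|\ge1$ at slow points, so $\rho_l\ge\epsilon/C$ throughout $W$.

*Step 3: the exit.* On $[-8,-6]$ we have $\Gamma=\alpha$ and $\alpha'<0$. By (a), the exit is not through $\vartheta=-8$. Slow points have $\zeta\le2.1$, so (b) gives $\zeta\le2.5+o(1)$ throughout.

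For $-5\le\vartheta\le1.01$,

$$\Gamma-\alpha(0)=\tfrac12\vartheta^2-\zeta(\vartheta+6)+r(\vartheta),$$

where $|r|\le0.07$, and $r=0$ for $\vartheta\le1$. Slow points with $\vartheta\le1$ satisfy $|\vartheta-\zeta|<0.1$. By (8) and (b), none occurs before $\vartheta$ reaches $-3.2$. At that time $\Gamma-\alpha(0)\le13.52+o(1)$. By (a), all later points in the strip $-5\le\vartheta\le1.01$ satisfy

$$\tfrac12\vartheta^2-\zeta(\vartheta+6)\le13.7. \tag{10}$$

The left side is at least $-\zeta^2/2-6\zeta$, so slow points have $\zeta>-3.5$. By (b), the exit is therefore through $\vartheta=3$.

Consider the last iterate before exit with $\vartheta\le1$, and all slow points after it. They have $\vartheta\in[1-o(1),1.01]$, so (10) gives $\zeta>-1.9$. By (b), the exit point has $-2\le\zeta\le3$.

Crossing the window takes at least $k^{-3}\epsilon^{-4/5}/C$ steps, so (9) gives $\rho_l\le Ck^3\epsilon$ at exit. Passing from $k$ to $k+1$ subtracts 10 from $\vartheta$ and reverses the sign of $\zeta$. Thus (8) holds for $k+1$.

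*Step 4: divergence.* By induction, the sequence crosses every later window. It is bounded by (9) and (3). Suppose $\xi_l\to\xi^*$, and take a large $k$ with $\zeta^*=(-1)^k\xi^*\le0$. As $\vartheta$ passes from $0$ to $1$, the value of $\Gamma$ rises by $\frac12-\zeta^*+o(1)$. This contradicts (a).

To start the induction, take $x^0$ with $(\vartheta,\zeta)=(-7,0)$ and minimizing $v$. Put $z^0=\tilde c-\tilde Ax^0$ and $p^0=S^\top q(x^0)$. This is a fixed point of (2) for the objective $\Psi-\langle\nabla F(x^0),\cdot\rangle$. Hence $\rho_1\le C\|\nabla F(x^0)\|\le Ck^3\epsilon$. So $w^1$ satisfies (8) strictly, and the same holds for all nearby $w^0$. ∎

### 4.2 Main Divergence Theorem

**Theorem 10** *Let $\mu>0$. The conclusion below holds for:*

1. *every $A\in\mathbb R^{2\times n}$ with nonzero columns that has two parallel columns and five pairwise nonparallel columns;*
2. *almost every $A\in\mathbb R^{m\times n}$, when $m\ge3$ and $n\ge m+8$.*

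*There are a vector $c$ and smooth coercive $f_i$, with only nondegenerate critical points, that have the following property. For every block partition and all parameters satisfying Section 2.2, a nonempty open set of initial points gives bounded divergent sequences.*

**Proof** We construct a base problem with $c=0$ and a surface of local minimizers. We then add flat terms to $f_1$ and $f_2$.

*Common tools.* Let $\phi_j(r)=-\frac12\omega_jr^2+\sigma_jr^4$ with $\omega_j\ne0$. The formulas

$$x_j=\phi_j'(r),\qquad f_j(x_j)=\phi_j(r)-rx_j$$

define a smooth $f_j$ near zero, with $f_j''(0)=1/\omega_j$. Eliminating $x_j$ from $\mathcal L$ produces $\phi_j(q_j)$. We write $D=\sum\phi_j(q_j)-\|q\|^2/2\mu$, where the sum runs over the indices treated this way.

A nontrivial linear relation among squares of pairwise nonproportional linear forms on a plane has at least two coefficients of each sign. If only one were negative, evaluation on the kernel of that form would make all the others vanish. The other cases are symmetric or immediate.

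Both constructions below, for $m=2$ and $m=3$, have exactly $m-1$ negative $\omega_j$. In both, the Hessian that remains after elimination has one positive, one negative and two zero eigenvalues. So $\nabla^2\mathcal L(0)$ has $m$ negative and two zero eigenvalues. Eliminating $q$ instead removes $m$ negative eigenvalues. The base penalized function $F_0$ therefore satisfies

$$\nabla^2F_0(0)\succeq0,\qquad\dim\ker\nabla^2F_0(0)=2. \tag{11}$$

We write $\tilde O$ for bounds that ignore powers of $\theta$. Functions of $t$ defined through $\theta$ are extended by zero to $t\le0$. Their exponential decay makes them smooth and flat at zero.

*Case $m=2$.* Relabel so that $a_2=\lambda a_1$ and $a_1,a_3,\dots,a_6$ are pairwise nonparallel. Take $f_1=f_2=0$ in the base problem, and use $\phi_j$ for $j\ge3$. Set $\omega_j=1$ for $j\ge6$ and solve

$$\sum_{j\ge3}\omega_jq_j^2+\|q\|^2/\mu=\gamma q_1^2.$$

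The relation among $q_1^2,q_3^2,q_4^2,q_5^2$ has two coefficients of each sign. Adding a large multiple of it makes $\gamma>0$, one $\omega_j$ negative and the others positive. The forms $q_1^4,q_3^4,\dots,q_6^4$ span the binary quartics. We can therefore choose the $\sigma_j$ so that, in coordinates $(q_1,q_3)$,

$$D=-\tfrac\gamma2q_1^2+q_1^3q_3+\text{const}\cdot q_1^4.$$

With $s=x_1+\lambda x_2$, elimination leaves $sq_1+D$. Thus (11) holds.

Given small $(t,s,\xi)$, determine $q$ by $q_3=\xi$ and $s+\partial_{q_1}D=0$. Set $x_1=t$, $\lambda x_2=s-t$ and $x_j=\phi_j'(q_j)$ for $j\ge3$. Here $q_1=s/\gamma+O(s^2)$ and $\nabla_q\mathcal L=O(s^3)$. Consequently,

$$F_0=\frac{s^2}{2\gamma}+\xi\Big(\frac s\gamma\Big)^3+O(s^4),\qquad\partial_jF_0=O(s^3)\quad(j\ge3).$$

Complete $(t,s,\xi)$ to a chart by linear displacements $u$ of $(x_3,\dots,x_n)$, and put $v=(s,u)$. The surface $v=0$ is critical, so (11) gives $\nabla_{vv}^2F_0\succ0$ near zero. Minimizing over $u$ changes the value by $O(s^6)$.

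Replace $\xi$ by $\kappa\xi$, with $\kappa>0$ so small that the segment of Lemma 9 lies in this neighborhood. The minimum over $u$ is a smooth function

$$H(s,\xi)=\frac{s^2}{2\gamma}+\kappa\xi\Big(\frac s\gamma\Big)^3+O(s^4).$$

Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=-\kappa^{-1/3}h(\theta)$. Set

$$f_2(x_2)=\psi(-\lambda x_2),\qquad f_1(t)=\alpha(\theta)-\min_s\,[\psi(t-s)+H(s,0)],$$

where minima are local. Both functions are smooth and flat at zero, so the gradient and Hessian on the segment are unchanged. Also $G(t,0)=\alpha(\theta)$.

The minimizer $s(t,\xi)$ solves $H_s(s,\xi)=\psi'(t-s)$. Strong convexity gives $|s|\le C|\psi'(t)|$. The equation and its $t$-derivative then give

$$s=\gamma\psi'(t)+\tilde O(e^{-2\theta/3}),\qquad\partial_ts=\gamma\psi''(t)+\tilde O(e^{-2\theta/3}).$$

Hence $\partial_\xi G=H_\xi(s,\xi)=-h(\theta)^3+\tilde O(e^{-4\theta/3})$. The $\theta$-derivative of the error obeys the same bound. Integration in $\xi$ proves (7).

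*Case $m=3$.* Since $n\ge11$, almost every $A$ has the following properties:

- any three columns are independent;
- any six of $q_1^2,\ q_1q_2,\ q_3^2,\dots,q_7^2$ are independent;
- $q_3^4,\dots,q_{11}^4$ span the nine-dimensional space of quartic forms modulo multiples of $q_1^2$.

These are nonvanishing conditions on determinants. Each can be met because the $k$th powers of linear forms span all forms of degree $k$.

Take $f_1=0$ and use $\phi_j$ for $j\ge2$. Set $\omega_2=1$, $\sigma_2=0$, and $\omega_j=1$ for $j\ge8$. Solve for $\omega_3,\dots,\omega_7$ so that the quadratic part of $D$ is $\lambda q_1q_2+\lambda_0q_1^2$.

The seven forms above satisfy a relation with no zero coefficient. Restricting it to the plane $q_1=0$ shows that the signs of the coefficients of $q_3^2,\dots,q_7^2$ split as two and three. Adding a large multiple of this relation makes $\lambda\ne0$, two $\omega_j$ negative and the others positive. Now choose the $\sigma_j$ so that

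$$D=\lambda q_1(q_2-q_2^2q_3)+O(q_1^2).$$

Elimination leaves $x_1q_1+D$, so (11) holds. The critical points form a surface with $q_1=0$, on which $F_0=0$. Parametrize it by $t=-q_2$ and $\kappa\xi=q_3$, with $\kappa>0$ small. On it,

$$x_2=t,\qquad x_1=\lambda t',\qquad t'=t+\kappa t^2\xi.$$

Complete $(t,\xi)$ to a chart by linear displacements $v$ that keep $x_2$ fixed. By (11), $\nabla_{vv}^2F_0\succ0$ along the segment.

Define $\psi$ by $\psi(0)=0$ and $\kappa t^2\psi'(t)=-h(\theta)^3$. Set $f_1(x_1)=\psi(x_1/\lambda)$, and add $\alpha(\theta)-\psi(t)$ to $f_2(t)$. These changes are flat on the segment. At $v=0$ the new function equals

$$G_0(t,\xi)=\alpha(\theta)-\psi(t)+\psi(t').$$

Thus $G_0(t,0)=\alpha(\theta)$ and $\partial_\xi G_0=-(t/t')^2h(\theta')^3$, where $\theta'=(t')^{-1/2}$. Both $\theta'-\theta$ and $t/t'-1$ are $O(1/\theta)$, as are their $\theta$-derivatives. Integration in $\xi$ shows that $G_0$ satisfies (7).

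By strong convexity, the minimizer $v^*$ is $\tilde O(e^{-\theta})$. We have $G=F(t,\xi,v^*)$ and $\nabla G=\nabla_{t,\xi}F(t,\xi,v^*)$. Both $F_0$ and $\nabla_{t,\xi}F_0$ are $O(\|v\|^2)$, while $\psi'$ and $\psi''$ are $\tilde O(e^{-\theta})$ at the arguments involved. So $G-G_0$ and its first derivatives are $\tilde O(e^{-2\theta})$. This proves (7).

*Case $m>3$.* Take $f_j=0$ near zero for the last $m-3$ columns. Let $P$ be the orthogonal projector onto the three-dimensional complement of their span. Then $F$ is the penalized function for the other columns projected by $P$, plus $\frac\mu2\|(I-P)Ax\|^2$. The components of $(I-P)Ax$ serve as further coordinates $v$. There are at least 11 projected columns, and by Fubini's theorem they are generic for almost every $A$. The preceding case applies.

*Extension to the real line.* Positive semidefiniteness at zero gives $f_i''(0)\ge-\mu\|a_i\|^2$. For small $\kappa$, we thus have $f_i''>-2\mu\|a_i\|^2$ near the $i$th projection of the segment. Extend $f_i''$ smoothly from there, keeping this bound and making it equal to 1 outside a compact set. Integrating twice gives coercive $f_i$ to which Lemma 9 applies.

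Finally, replace $f_i(x_i)$ by $f_i(x_i)-\bar q_ix_i$ and take $c=-\bar q/\mu$. After an additive constant is adjusted, $F$ and the $f_i''$ are unchanged. By Sard's theorem, for almost every $\bar q$ the new $f_i$ have only nondegenerate critical points. ∎

**Remark 11** The objective $\Psi$ in Theorem 10 is a coercive Morse function, so it has the KL property with exponent $1/2$. The theorem includes partitions into two blocks. The KL hypothesis on $\Psi$ is therefore insufficient for Theorem 2 of (Wang et al. 2016). For the matrices and objectives of Theorem 6, that hypothesis is unnecessary.

## 5 Conclusion

We have studied bounded sequences of fixed-penalty LADMP for sums of univariate piecewise smooth functions. For generic matrices with $n\ge m+8$, convergence holds for all objectives and right-hand sides exactly when $m\le2$. For two-row matrices with nonzero columns in at least five directions, it holds exactly when no two columns are parallel. With the matrix, penalty and objective fixed, failure is confined to a null set of right-hand sides.

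We have not classified two-row matrices with a parallel pair and at most four directions. For $m\ge3$, nongeneric matrices and those with $n<m+8$ also remain open. The results do not address the outer loop, in which the penalty increases.
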